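# A short proof of the rates of the plug-in estimators in a Small-Ball Probability factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aubin, Bongiorno and Goia estimate the terms of a Small-Ball Probability factorization by kernel smoothing on $d>2$ empirical principal components. Their main theorem states that the estimators are consistent in quadratic mean, with rate $n^{-2p/(2p+d)}$. This work gives a short, self-contained proof. Outside an event of negligible probability, the effect of estimating the projector is dominated by one average of independent variables, so a mean and a variance are all that must be computed. The stochastic error is bounded under the original assumptions. The rate of the bias needs two standard conditions that the original statement leaves implicit, and examples show that the statement is false if either is omitted.

**Keywords:** Hilbert random elements, empirical principal components, kernel estimation, rates of convergence

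## 1 Introduction

A random curve $X$ in a Hilbert space has in general no density, and the small-ball probability $\varphi(x,h)=\mathbb P(\|X-x\|\le h)$ is a natural substitute. Bongiorno and Goia [2017] proposed the factorization

$$\varphi(x,h)\sim f_d(\Pi_dx)\,V_d(h)\,C_d(x,h),\qquad h\to0,$$

where $f_d$ is the density of the first $d$ principal components, $V_d(h)$ is the volume of a Euclidean ball and $C_d$ is a correction factor. Aubin et al. [2021], ABG in the sequel, introduced kernel estimators of $C_d$ and of $\psi_d=f_dC_d$. Their Theorem 5 gives the rates for $f_d$, $C_d$ and $\psi_d$ when the projector $\Pi_d$ is known. Their main result, Theorem 6, states that for $d>2$ the rates persist when $\Pi_d$ is estimated from the same sample. The difficulty is that the terms of the kernel sums are then dependent.

The closest earlier work is Biau and Mas [2012], who treated bounded $X$ with an observed response. Bongiorno and Goia [2017] treated the density for unbounded $X$, with a smoothness requirement that grows with $d$. For finite-dimensional covariates, Forzani et al. [2023] obtain convergence in probability and in law by using twice differentiable kernels and assumptions on conditional moments.

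The proof in ABG extends that of Biau and Mas. It uses an intermediate estimator, fourth moments of localized sums, a truncation of $\|X_i-x\|$, two logarithmic tuning sequences, two covariance inequalities and Chebyshev's sum inequality. It also imports the rates of Stone [1980, 1982] and several results of Biau and Mas, including an exponential bound for the projector obtained from Cauchy integrals of resolvents.

The aim of this work is to prove the theorem without these tools. Fix the tolerance

$$\varepsilon_n=n^{-(p+1)/(2p+d)}.\tag{1}$$

It exceeds $n^{-1/2}$ by a power of $n$ exactly when $d>2$. Markov's inequality therefore shows that, with high probability, estimating the projector moves no projected observation by more than $\varepsilon_n$. On that event the change in the $i$-th term of a kernel sum, weight and response together, is bounded by a function of $X_i$ alone. The dependence has thus disappeared before the sum is squared. An algebraic inequality then handles the random denominator.

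Some ingredients are borrowed. Comparing the true and empirical distances, and isolating a thin shell at the boundary of the kernel support, are ideas of Biau and Mas that ABG also use. Domination by a fixed function is the bracketing device of empirical process theory. The projector bound is a form of the theorem of Davis and Kahan [1970], with the variational proof of Vu and Lei [2013, Lemma 4.2 and Corollary 4.1]. The moment bound is the even-order Marcinkiewicz–Zygmund inequality. The bias computation and the use of the boundedness of a Nadaraya–Watson ratio are classical. Each of these is proved here in the form needed.

Section 2 fixes the setting. Section 3 states the results and compares them with the original statement. The proof occupies Appendices A.1 and A.2, and Appendix A.3 contains the counterexamples.

## 2 Preliminaries

Let $X$ be a centered random element of $H=\mathcal L^2_{[0,1]}$ with covariance operator $\Sigma$, decreasing eigenvalues $\lambda_j$, orthonormal eigenfunctions $\xi_j$ and principal components $\theta_j=\langle X,\xi_j\rangle$. Let $\Pi_d$ be the orthogonal projector onto $\mathrm{span}\{\xi_1,\dots,\xi_d\}$, identified with $\mathbb R^d$, and let $\Pi_d^\perp=I-\Pi_d$. The decrease of the eigenvalues is understood to be strict at $d$, that is $\lambda_d>\lambda_{d+1}$. Otherwise $\Sigma$ does not determine $\Pi_d$, and the results of Biau and Mas used by ABG do not apply.

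Fix $x\in H$ and $h>0$, and put

$$z_*=\Pi_dx,\qquad g_h(w)=\Big(1-\frac{w^2}{h^2}\Big)_+^{d/2},\qquad r(z)=\mathbb E\big[g_h(\|\Pi_d^\perp(X-x)\|)\,\big|\,\Pi_dX=z\big].$$

For $d\ge2$ the function $g_h:[0,\infty)\to[0,1]$ is Lipschitz, with constant at most $d/h$. The three targets are

$$f=f_d(z_*),\qquad C=C_d(x,h)=r(z_*),\qquad\psi=\psi_d(x,h)=fC.$$

A conditional mean is defined only almost everywhere, so the value $r(z_*)$ needs a convention. Throughout, $z_*$ is a Lebesgue point of $r$:

$$\int_{|u|\le1}|r(z_*+bu)-r(z_*)|\,du\to0\qquad\text{as }b\to0.$$

This holds at every point of continuity and, for each fixed $\Pi_d^\perp x$, at almost every $z_*$.

The assumptions of ABG on the process, the bandwidths $b_1,b_2$ and the kernels $K_1,K_2$ are the following.

**A.1** Every ball of $H$ has positive probability.

**A.2** $\sup_j\langle x,\xi_j\rangle^2/\lambda_j<\infty$.

**A.3** For every $m$:

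- (a) $\Pi_mX$ has a strictly positive, twice differentiable density $f_m$. On a ball with center $\Pi_mx$ and radius at least $h$, one has $|\partial_i\partial_jf_m|\le c\,f_m(\Pi_mx)/\sqrt{\lambda_i\lambda_j}$, with $c$ independent of $m$.
- (b) $\|\Pi_m^\perp(X-x)\|^2/h^2$ has a density that is positive on $(0,1)$.

**A.4** $f_d$ is bounded, and $p\ge2$ times differentiable at $z_*$.

**A.5** $b_j\to0$ and $nb_j^d/\log n\to\infty$.

**A.6** $K_j$ is nonnegative, Lipschitz on $[0,1]$ and zero on $(1,\infty)$, and $\int_{\mathbb R^d}K_j(|u|)\,du=1$.

**A.7** $\mathbb P(\|X-x\|>t)=o(e^{-kt})$ as $t\to\infty$, for every $k\ge1$.

The kernels may jump at $1$. The proofs use A.1–A.3 only through the existence of $f_d$ and the inequality $f>0$. They use A.7 only through the finiteness of all moments of $\|X\|$.

## 3 Nonparametric estimates

Let $X_1,\dots,X_n$ be independent copies of $X$ with sample mean $\overline X$. Let $\widehat\Pi_d$ be the projector onto $d$ leading eigenfunctions of

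$$\widehat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i-\overline X\otimes\overline X.$$

Nothing changes if the centering term is omitted. For a bounded Lipschitz function $g$ on $[0,\infty)$ and $j=1,2$, define

$$\widehat T_j(g)=\frac1{nb_j^d}\sum_{i=1}^ng\big(\|\widehat\Pi_d^\perp(X_i-x)\|\big)\,K_j\bigg(\frac{\|\widehat\Pi_d(X_i-x)\|}{b_j}\bigg).$$

Let $T_j(g)$ be the same sum with $\Pi_d$ in place of $\widehat\Pi_d$, and let $t_j(g)=\mathbb E[T_j(g)]$. A change of variables gives

$$t_j(1)=\int K_j(|u|)\,f_d(z_*+b_ju)\,du,\qquad t_j(g_h)=\int K_j(|u|)\,(f_dr)(z_*+b_ju)\,du.\tag{2}$$

The estimators are

$$\widehat f_n=\widehat T_1(1),\qquad\widehat C_n=\tau\bigg(\frac{\widehat T_2(g_h)}{\widehat T_2(1)}\bigg),\qquad\widehat\psi_n=\widehat f_n\widehat C_n,\tag{3}$$

where $\tau(s)=\min\{1,\max\{0,s\}\}$ and a ratio with zero denominator is set to $0$. For nonnegative kernels $\tau$ has no effect, and (3) are exactly the estimators of ABG. The map $\tau$ serves only to cover signed kernels as well.

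Replacing $\widehat T_j$ by $T_j$ in (3) gives the estimators $f_n,C_n,\psi_n$ based on the true projector. Replacing it by $t_j$ gives deterministic numbers $\bar f_n,\bar C_n,\bar\psi_n$. Below, $S$ stands for any one of the symbols $f,C,\psi$. The optimal bandwidths and rate are

$$b_1\asymp b_2\asymp n^{-1/(2p+d)},\qquad\rho_n=n^{-2p/(2p+d)}.\tag{4}$$

The first result bounds the stochastic error.

**Theorem 1** *Let $d>2$ and $h>0$, and assume A.1–A.7, with the kernels allowed to take negative values. Then $\mathbb E[(\widehat S_n-\bar S_n)^2]\to0$. With the bandwidths (4),*

$$\mathbb E\big[(\widehat S_n-\bar S_n)^2\big]=O(\rho_n).$$

*Both statements also hold with $S_n$ in place of $\widehat S_n$.*

What remains is the bias $\bar S_n-S$, which does not involve the sample. The usual conditions for it to have order $b_j^p$ are the following (see Tsybakov [2009, Chapter 1], and compare A.4 and K.2 of Forzani et al. [2023]).

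**B.1** The kernels have order $p$: $\int u^\alpha K_j(|u|)\,du=0$ for all multi-indices with $1\le|\alpha|<p$.

**B.2** The regression function $r$ is $p$ times differentiable at $z_*$.

For $p=2$, B.1 holds by symmetry. For any $p$ it is met by a polynomial of degree less than $p$ on $[0,1]$, because prescribing $\int_0^1K(s)s^{d-1+k}ds$ for $0\le k<p$ is a linear system with an invertible Gram matrix. Condition B.2 holds, for instance, when the principal components are independent, as for Gaussian processes, since $r$ is then constant.

**Theorem 2** *Under the hypotheses of Theorem 1, the following hold.*

*(a) $\widehat f_n$, $\widehat C_n$ and $\widehat\psi_n$ converge in $L^2$ to $f$, $C$ and $\psi$.*

*(b) With the bandwidths (4), B.1 implies (i) below, and B.1 together with B.2 implies (ii) and (iii):*

- *(i)* $\mathbb E\big[(\widehat f_n-f_d(\Pi_dx))^2\big]=O\big(n^{-2p/(2p+d)}\big)$,
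- *(ii)* $\mathbb E\big[(\widehat C_n-C_d(x,h))^2\big]=O\big(n^{-2p/(2p+d)}\big)$,
- *(iii)* $\mathbb E\big[(\widehat\psi_n-\psi_d(x,h))^2\big]=O\big(n^{-2p/(2p+d)}\big)$.

*(c) With the bandwidths (4), and without B.1 or B.2,*

$$\mathbb E\big[(\widehat S_n-S)^2\big]=O(\rho_n)\iff\mathbb E\big[(S_n-S)^2\big]=O(\rho_n)\iff(\bar S_n-S)^2=O(\rho_n).$$

### 3.1 The role of the bias conditions

Parts (a) and (b) are Theorem 6 of ABG, with B.1 and B.2 written out. ABG use these conditions implicitly when they quote the classical kernel rates to prove their Theorem 5. Part (c) shows that no case is lost. Under A.1–A.7 alone, each rate of their Theorem 6 holds exactly when the corresponding rate of their Theorem 5 does, and the integrals (2) decide whether it does.

Without B.1 and B.2 the rates cannot be proved, because they are false in general.

**Proposition 3** *Let $d>2$ and $h>0$. Take any kernels satisfying A.6, and the bandwidths (4).*

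*(a) If $p>2$, there is a Gaussian process satisfying A.1–A.7 and B.2 at $x=0$ for which (i) and (iii) fail.*

*(b) If $p=2$, so that B.1 holds, there is a process satisfying A.1–A.7 at $x=0$, with $r$ continuous, for which (ii) and (iii) fail.*

Part (a) is the well-known limitation of nonnegative kernels. Part (b) shows that the smoothness of all the densities $f_m$ does not pass to $r$.

## A Appendix

The letter $c$ denotes positive constants that do not depend on $n$.

### A.1 Proofs of the theorems in Section 3

The first proof uses Lemma 5, which is stated and proved in Appendix A.2.

**Proof of Theorem 1.** Put

$$v_n=\sum_{j=1,2}\Big(\frac1{nb_j^d}+\frac{\varepsilon_n^2}{b_j^2}\Big).$$

By Lemma 5, $v_n\to0$ and $\mathbb E[(\widehat T_j(g)-t_j(g))^2]=O(v_n)$ for $g=1$ and $g=g_h$. By (1), $v_n=O(\rho_n)$ under (4). This settles the case $S=f$.

For real numbers $N,D,N_0$ and $D_0>0$, let $q=N_0/D_0$ and $\Delta=|\tau(N/D)-\tau(q)|$. Since $\tau$ is 1-Lipschitz, $|D|\Delta\le|N-qD|$, and this is trivially true when $D=0$. Since also $\Delta\le1$,

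$$D_0\Delta\le|D|\Delta+|D-D_0|\le|N-N_0|+(1+|q|)\,|D-D_0|.\tag{5}$$

Take $(N,D)=(\widehat T_2(g_h),\widehat T_2(1))$ and $(N_0,D_0)=(t_2(g_h),t_2(1))$. By (2) and A.4, $N_0$ is bounded and $D_0\to f>0$. Squaring (5) and taking expectations gives $\mathbb E[(\widehat C_n-\bar C_n)^2]=O(v_n)$.

Finally, $0\le\widehat C_n\le1$ gives

$$|\widehat\psi_n-\bar\psi_n|\le|\widehat f_n-\bar f_n|+|\bar f_n|\,|\widehat C_n-\bar C_n|,$$

and $\bar f_n$ is bounded. Lemma 5 also covers $T_j(g)$, so the same lines apply to $S_n$. ■

**Proof of Theorem 2.** By Theorem 1 and the triangle inequality in $L^2$, part (c) holds, and parts (a) and (b) reduce to the corresponding statements about $\bar S_n-S$.

For (a), $f_d$ is continuous at $z_*$, which is a Lebesgue point of the bounded function $r$. Hence (2) gives $t_j(1)\to f>0$ and $t_2(g_h)\to fC$, so that $\bar S_n\to S$.

For (b), let $F=f_d$ or, under B.2, $F=f_dr$. Taylor's formula gives

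$$F(z_*+bu)=F(z_*)+\sum_{1\le|\alpha|<p}\frac{\partial^\alpha F(z_*)}{\alpha!}\,b^{|\alpha|}u^\alpha+O(b^p)$$

uniformly in $|u|\le1$. By B.1 the sum integrates to zero in (2). Thus $t_j(1)=f+O(b_j^p)$ and, under B.2, $t_2(g_h)=fC+O(b_2^p)$. Since $f>0$ and $b_j^{2p}\asymp\rho_n$, it follows that $(\bar S_n-S)^2=O(\rho_n)$. ■

### A.2 Technical lemmas

Both lemmas are stated under the hypotheses of Theorem 1. Consider the event

$$\Omega_n=\Big\{\max_{i\le n}\big\|(\widehat\Pi_d-\Pi_d)(X_i-x)\big\|\le\varepsilon_n\Big\}.$$

**Lemma 4** $\mathbb P(\Omega_n^c)=O(n^{-2})$.

**Proof.** Norms and inner products of operators are those of Hilbert–Schmidt. Let $A$ be a positive trace-class operator with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ and orthonormal eigenvectors $e_j$. Let $P$ project onto $e_1,\dots,e_d$, and let $P'$ be any orthogonal projector of rank $d$. Put $a_j=\|P'e_j\|^2\le1$ and $s=\sum_{j\le d}(1-a_j)=\frac12\|P-P'\|^2$. Since $\sum_ja_j\le d$, one has $\sum_{j>d}a_j\le s$, and so

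$$\langle A,P-P'\rangle=\sum_{j\le d}\alpha_j(1-a_j)-\sum_{j>d}\alpha_ja_j\ge(\alpha_d-\alpha_{d+1})\,s.$$

Apply this to $(A,P,P')=(\Sigma,\Pi_d,\widehat\Pi_d)$ and to $(\widehat\Sigma,\widehat\Pi_d,\Pi_d)$. The left sides add up to $\langle\widehat\Sigma-\Sigma,\widehat\Pi_d-\Pi_d\rangle$, so the Cauchy–Schwarz inequality gives

$$\|\widehat\Pi_d-\Pi_d\|\le\frac{2\,\|\widehat\Sigma-\Sigma\|}{\lambda_d-\lambda_{d+1}}.\tag{6}$$

Next, if $Z_i$ are i.i.d. centered elements of a Hilbert space with all moments finite, then for each integer $k\ge1$

$$\mathbb E\Big\|\sum_{i\le n}Z_i\Big\|^{2k}=\sum_{i_1,\dots,i_{2k}}\mathbb E\big[\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2k-1}},Z_{i_{2k}}\rangle\big]=O(n^k).$$

Indeed, a term vanishes if some index occurs exactly once. The other terms have at most $k$ distinct indices, so there are $O(n^k)$ of them, and each is at most $\mathbb E\|Z_1\|^{2k}$ by Hölder's inequality.

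Use this with $Z_i=X_i\otimes X_i-\Sigma$ and, since $\|\overline X\otimes\overline X\|=\|\overline X\|^2$, with $Z_i=X_i$. Then (6) yields $\mathbb E\|\widehat\Pi_d-\Pi_d\|^{2k}=O(n^{-k})$. By the Markov and Cauchy–Schwarz inequalities,

$$\mathbb P(\Omega_n^c)\le\varepsilon_n^{-k}\sum_{i=1}^n\mathbb E\big[\|\widehat\Pi_d-\Pi_d\|^k\|X_i-x\|^k\big]=O\big(n\,(\sqrt n\,\varepsilon_n)^{-k}\big).$$

As $\sqrt n\,\varepsilon_n=n^{(d-2)/(4p+2d)}$ and $d>2$, it suffices to take $k$ large. ■

**Lemma 5** *Let $g$ be bounded and Lipschitz, and let $j\in\{1,2\}$. Then $\varepsilon_n/b_j\to0$ and*

$$\mathbb E\big[(\widehat T_j(g)-t_j(g))^2\big]=O\Big(\frac1{nb_j^d}+\frac{\varepsilon_n^2}{b_j^2}\Big).$$

*The same bound holds with $T_j(g)$ in place of $\widehat T_j(g)$.*

**Proof.** Drop $j$ and $g$ from the notation for the sums, and put $\kappa=\varepsilon_n/b$. Since $(p+1)/(2p+d)\ge1/d$, one has $\kappa\le(nb^d)^{-1/d}\to0$. Take $n$ so large that $\kappa\le1$ and $b\le1$.

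Let $V_i=\|\Pi_d(X_i-x)\|$ and $W_i=\|\Pi_d^\perp(X_i-x)\|$, and let $\widehat V_i,\widehat W_i$ be their versions with $\widehat\Pi_d$. On $\Omega_n$ both $|\widehat V_i-V_i|$ and $|\widehat W_i-W_i|$ are at most $\varepsilon_n$, and therefore

$$\big|g(\widehat W_i)K(\widehat V_i/b)-g(W_i)K(V_i/b)\big|\le c\,U_i,\qquad U_i=\kappa\,\mathbb I_{\{V_i\le b\}}+\mathbb I_{\{|V_i-b|\le\varepsilon_n\}}.\tag{7}$$

Indeed, if $V_i<b-\varepsilon_n$, both arguments of $K$ lie in $[0,1]$, and the Lipschitz conditions give the bound $c(\varepsilon_n+\kappa)\le2c\kappa$. If $V_i>b+\varepsilon_n$, both products vanish. In the remaining case it is enough that $g$ and $K$ are bounded.

Put $M=(nb^d)^{-1}\sum_iU_i$. Using (7) on $\Omega_n$ and the boundedness of $g$ and $K$ on its complement,

$$|\widehat T-t|\le|T-t|+cM+cb^{-d}\,\mathbb I_{\Omega_n^c}.\tag{8}$$

Both $T$ and $M$ are averages of i.i.d. variables bounded in absolute value by $cb^{-d}\mathbb I_{\{V_i\le2b\}}$. Since $f_d$ is bounded, the probability that $\Pi_dX$ falls in a ball or a shell is at most a constant times its volume. Hence

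$$\mathrm{Var}(T)+\mathrm{Var}(M)\le\frac c{nb^d},\qquad\mathbb E[M]\le c\big(\kappa+(1+\kappa)^d-(1-\kappa)^d\big)=O(\kappa).$$

By Lemma 4, the last term of (8) has second moment $O((nb^d)^{-2})$. Squaring (8) and taking expectations proves the first bound. The variance bound for $T$ proves the second. ■

### A.3 Proof of Proposition 3

Let $x=0$, let $\{\xi_j\}$ be an orthonormal basis of $H$, and let $\eta_j$ be independent standard Gaussian variables. Put $X=\sum_j\theta_j\xi_j$, with $\theta_j=2^{-j/2}\sigma_j\eta_j$ and $\sigma_j=1$ for $j\le d$. For (a), take $\sigma_j=1$ for all $j$. For (b), toss one independent fair coin and set, for all $j>d$,

$$\sigma_j=\tfrac14\ \text{ on heads},\qquad\sigma_j=\big(1+\sin^2(2^j\theta_1)\big)^{1/2}\ \text{ on tails}.$$

*The assumptions.* The $\theta_j$ are centered and uncorrelated. Their variances satisfy $17/32\le2^j\lambda_j\le33/32$, so they decrease strictly. Given the coin and $\theta_1$, the other components are independent, centered, nondegenerate Gaussian variables, which gives A.1 and A.3(b). Assumption A.2 is trivial, and A.4 holds because $f_d$ is Gaussian. Since $\|X\|^2\le2\sum_j2^{-j}\eta_j^2$, Jensen's inequality gives $\mathbb E[e^{\|X\|^2/8}]\le\mathbb E[e^{\eta_1^2/4}]<\infty$, and A.7 follows.

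For A.3(a), since $\lambda_j\le2^{1-j}$, it suffices to bound the second derivatives of the density of $(2^{j/2}\theta_j)_{j\le m}$ by a constant times its value at $0$, uniformly in $m$. Given the coin, this density is $(2\pi)^{-m/2}G(u)$, where

$$G(u)=e^{-Q/2}\prod_{j\le m}\sigma_j^{-1},\qquad Q=\sum_{j\le m}u_j^2/\sigma_j^2.$$

In case (a), on heads, or for $m\le d$, the $\sigma_j$ are constants. The second derivatives of $G$ are then bounded by $16(1+Q)e^{-Q/2}G(0)\le32\,G(0)$.

On tails with $m>d$, one has $1\le\sigma_j\le\sqrt2$, and the first two derivatives of $\sigma_j$ in $u_1$ are $O(2^j)$ and $O(4^j)$. The first and second derivatives of $\log G$ are thus $O(2^m(1+Q))$ and $O(4^m(1+Q))$. As $G\le e^{-Q/2}$, the second derivatives of $G$ are $O(4^m)$, uniformly in $u$. This is absorbed by the heads component of the mixture, for which $G(0)=4^{m-d}$.

*The bias in (a).* Since $K_1\ge0$, for large $n$

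$$f-\bar f_n=f\int K_1(|u|)\Big(1-e^{-b_1^2\sum_{j\le d}2^{j-1}u_j^2}\Big)du\ge c\,b_1^2.$$

Here $r$ is a positive constant, so $\psi-\bar\psi_n=C(f-\bar f_n)$. For $p>2$ one has $b_1^4/\rho_n\to\infty$. By Theorem 2(c), (i) and (iii) fail.

*The bias in (b).* Put

$$\gamma(s)=(1-s/h^2)_+^{d/2},\qquad R=\sum_{j>d}2^{-j}\eta_j^2,\qquad L(s)=\sum_{j>d}2^{-j}\sin^2(2^js)\,\eta_j^2.$$

Then

$$r(0)-r(z)=\tfrac12\,\mathbb E\big[\gamma(R)-\gamma(R+L(z_1))\big],$$

with a nonnegative integrand, and $r$ is continuous by dominated convergence. Almost surely, as $s\to0$, one has $L(s)\to0$ and $\liminf L(s)/s^2\ge\sum_{j>d}2^j\eta_j^2=\infty$. Moreover $\gamma'(R)<0$ on the event $\{R<h^2\}$, which has positive probability.

By Fatou's lemma, $(r(0)-r(bu))/b^2\to\infty$ as $b\to0$ whenever $u_1\ne0$. A second application of Fatou's lemma gives

$$\frac{C-\bar C_n}{b_2^2}=\frac1{t_2(1)}\int K_2(|u|)\,f_d(b_2u)\,\frac{r(0)-r(b_2u)}{b_2^2}\,du\to\infty.$$

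Since $\bar f_n\le f$, also $\psi-\bar\psi_n\ge f\,(C-\bar C_n)$. For $p=2$ one has $\rho_n\asymp b_2^4$. By Theorem 2(c), (ii) and (iii) fail. ■
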